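\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bE{\mathbb{E}}
\def\PR{\mathbf{P}(\mathbb{R})}
\def\Lip{\mathrm{Lip}}
\def\e{\varepsilon}

\title{A short proof of the uniform semicircle law for matrix processes
driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Yao and Yuan studied Wigner-type matrices whose entries are i.i.d.\
solutions of a stochastic differential equation driven by fractional Brownian
motion with Hurst parameter $H\in(1/2,1)$. Under regularity and moment
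conditions, they proved that the empirical spectral measures converge almost
surely in $C([0,T],\PR)$ to a family of semicircle laws. We give a short proof
of this theorem for solutions with Lipschitz coefficients and a
square-integrable initial value independent of the noise. The passage from
Wigner's theorem to convergence uniformly in time takes only the
Hoffman--Wielandt inequality and the strong law of large numbers, and it works
for i.i.d.\ copies of any continuous process with a square-integrable supremum.
For Wishart-type matrices with such entries, centred and with aspect ratio
tending to $c\in(0,\infty)$, the same argument gives almost sure convergence,
where Song, Yao and Yuan obtained convergence in probability.
\end{abstract}

\tableofcontents

\section{Introduction}

The eigenvalues of matrix-valued stochastic processes have been studied since
Dyson's work on matrix Brownian motion \cite{Dyson}. For Brownian noise, the
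high-dimensional limit is usually found by applying It\^o's formula to the
empirical spectral measure, proving tightness and identifying the limit points.
We refer to \cite{RS} and \cite[Section 4.3]{AGZ} for this method, to
\cite{Survey} for a survey, and to \cite{WY} for recent results on equations
whose coefficients act by functional calculus.

For fractional Brownian motion (fBm), the eigenvalue equations were derived by
Nualart and P\'erez-Abreu \cite{NP}. Pardo, P\'erez and P\'erez-Abreu
\cite{PPP16,PPP17} proved convergence in law of the spectral measure processes
of symmetric and Wishart fBm matrices, and Jaramillo, Pardo and P\'erez
\cite{JPP} treated a class of Gaussian entries. These works use Malliavin
calculus. Song, Yao and Yuan \cite{SYY} then allowed the entries to solve a
nonlinear stochastic differential equation (SDE), and obtained almost sure
convergence for Wigner-type matrices. Their theorem is the subject of this
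paper.

To describe it, fix $T>0$ and let $X$ solve
\begin{equation}\label{sde}
 dX_t=\sigma(X_t)\circ dB^H_t+b(X_t)\,dt,\qquad t\in[0,T],
\end{equation}
where $B^H$ is an fBm with $H\in(1/2,1)$ and $X_0$ is independent of $B^H$.
Given i.i.d.\ copies $X_{ij}$ of $X$, let $Y^N(t)$ be the symmetric
$N\times N$ matrix with
\begin{equation}\label{wigner}
 Y^N_{ij}(t)=\frac{X_{ij}(t)}{\sqrt N}\quad(i<j),\qquad
 Y^N_{ii}(t)=\frac{\sqrt2\,X_{ii}(t)}{\sqrt N},
\end{equation}
and let $L_N(t)$ be its empirical spectral measure. Write $\PR$ for the space
of probability measures on $\bR$ with the weak topology, and $d_t$ for the
standard deviation of $X_t$. The main theorem of \cite{SYY}, Theorem 3.2 there,
states that $L_N$ converges almost surely in $C([0,T],\PR)$ to the process of
semicircle laws with variances $d_t^2$. It assumes that $\sigma$ and $b$ have
bounded and sufficiently H\"older continuous derivatives, that
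$\bE|X_0|^2<\infty$ (and $\bE|X_0|^4<\infty$ for unbounded coefficients), and
that $\langle\varphi,L_N(0)\rangle$ is bounded for a suitable function
$\varphi$ tending to infinity.

The proof in \cite{SYY}, which is the only one we know, first estimates the
H\"older norm of $X$ by fractional calculus. It then builds a compact subset of
$C([0,T],\PR)$ from $\varphi$ and countably many test functions, and shows by
variance bounds and the Borel--Cantelli lemma that $L_N$ eventually lies in
this set. Finally, it identifies subsequential limits by Wigner's theorem.

We keep Wigner's theorem as the input at a fixed time and replace the other
steps by one observation. The squared modulus of continuity of $L_N$ is at most
twice the \emph{average} of the squared moduli of continuity of the $X_{ij}$.
This is an average of i.i.d.\ variables, so the strong law of large numbers
reduces the theorem to finitely many times. No compact set, H\"older exponent
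or fourth moment enters this reduction. All that it asks of the entries is
\begin{equation}\label{M}
 X\text{ has continuous paths and }\
 \bE\Big[\sup_{t\in[0,T]}|X_t|^2\Big]<\infty. \tag{M}
\end{equation}

In Section \ref{sec:sde}, we verify \eqref{M} for solutions of \eqref{sde} with
Lipschitz coefficients and $\bE|X_0|^2<\infty$. In Section \ref{sec:wigner}, we
prove the uniform semicircle law under \eqref{M}. The whole proof of
\cite[Theorem 3.2]{SYY} consists of Theorem \ref{thm:sde}, Lemma \ref{lem:key}
and the few lines that prove Theorem \ref{thm:main}. We also recover the
relative compactness theorem and the Hermitian analogue,
\cite[Theorems 3.1 and 3.3]{SYY}.

The remaining sections are further applications of Lemma \ref{lem:key} under
\eqref{M}. Section \ref{sec:dep} treats locally dependent entries, with a
symmetry condition on their covariance (see Remark \ref{rem:sym}). Section
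\ref{sec:wishart} treats Wishart-type matrices and strengthens the convergence
in probability of \cite[Theorems 5.1 and 5.2]{SYY} to almost sure convergence.
Appendix \ref{sec:app} states the results on matrices that we quote, none of
which involves time.

The individual tools are not new. The Hoffman--Wielandt bound on the increments
of $L_N$ already appears in \cite[(3.1)]{SYY}. Pairing such a bound with a law
of large numbers is a standard step in truncation arguments; see
\cite[Chapter 2]{BS} and \cite[Section 4.2]{BMP}. The reduction to a finite
grid is the classical way to prove uniform laws of large numbers, as in
\cite{Jennrich}. The doubling bound of Section \ref{sec:sde} is essentially
that of Hu and Nualart \cite[Theorem 2]{HN}, and its derivation from Young's
inequality is folklore; see \cite[Section 3.2]{Galeati}. Our contribution is to
show that these tools suffice.

\section{A moment bound for the solution to the SDE}\label{sec:sde}

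\subsection{Preliminaries on Young integrals and fractional Brownian motion}

For an interval $J$, put
$\|f\|_{J,\beta}=\sup_{s\ne t\in J}|f_t-f_s|/|t-s|^\beta$. In this section,
matrices carry the operator norm. We use two classical facts, valid for
$\beta\in(1/2,H)$.

The first is Young's inequality (\cite{Young}; see \cite[Chapter 6]{FV}). If
$f$ and $g$ are $\beta$-H\"older on $J$, then the Riemann--Stieltjes integral
exists and
\begin{equation}\label{young}
 \Big|\int_s^t f\,dg-f_s(g_t-g_s)\Big|
 \le c_\beta\|f\|_{J,\beta}\|g\|_{J,\beta}(t-s)^{2\beta},\qquad s<t\text{ in }J,
\end{equation}
where $c_\beta$ depends only on $\beta$. The second is Fernique's theorem
\cite{Fernique}, which gives $\bE\exp(\theta\|B^H\|_{[0,T],\beta}^2)<\infty$
for some $\theta>0$.

As in \cite{SYY}, the integral in \eqref{sde} is the pathwise Young integral. A
\emph{solution} is a process that satisfies \eqref{sde} in integral form and
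has $\beta$-H\"older paths for some fixed $\beta\in(1/2,H)$. Under the
assumptions of \cite{SYY} the coefficients are Lipschitz, and a unique solution
exists \cite{Lyons,NR}. We allow $X$ and $B^H$ to be vector-valued, and write
$V=(\sigma,b)$ for the matrix obtained by appending the column $b$ to $\sigma$.

\subsection{The supremum of the solution}

\begin{theorem}\label{thm:sde}
Let $X$ be a solution of \eqref{sde} with Lipschitz coefficients. Then there is
a finite constant $C$ such that
\[
 \bE\Big[\sup_{t\in[0,T]}|X_t-X_0|^2\Big]\le C\,\bE|V(X_0)|^2 .
\]
In particular, the left side is finite if the coefficients are bounded, and
\eqref{M} holds if $\bE|X_0|^2<\infty$.
\end{theorem}

\begin{proof}
The equation reads $dX=V(X)\,dw$ with $w_t=(B^H_t,t)$. Let $K>0$ be a Lipschitz
constant for $V$, and put $A=\|w\|_{[0,T],\beta}$. Cut $[0,T]$ into
\[
 n=1+\big\lfloor T\big((2+c_\beta)KA\big)^{1/\beta}\big\rfloor
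\]
intervals of length $h=T/n$, so that $(2+c_\beta)KAh^\beta\le1$. We show that
\[
 \rho_t:=|V(X_0)|+K|X_t-X_0|,
\]
which dominates $|V(X_t)|$, at most doubles on each of these intervals.

Let $J=[a,a+h]$ be one of them, and put $u=Kh^\beta\|X\|_{J,\beta}<\infty$.
Then $\rho_t\le\rho_a+u$ on $J$. By \eqref{young}, for $s<t$ in $J$,
\[
 |X_t-X_s|\le\big(|V(X_s)|+c_\beta u\big)A(t-s)^\beta
 \le\big(\rho_a+(1+c_\beta)u\big)A(t-s)^\beta .
\]
The choice of $h$ now gives $(2+c_\beta)u\le\rho_a+(1+c_\beta)u$. Thus
$u\le\rho_a$, and $\rho_t\le2\rho_a$ on $J$.

It follows that $K\sup_t|X_t-X_0|\le2^n|V(X_0)|$. The integer $n$ depends only
on $B^H$, so it is independent of $X_0$. Since
$A\le\|B^H\|_{[0,T],\beta}+T^{1-\beta}$ and $1/\beta<2$, Fernique's theorem
gives $\bE\,4^n<\infty$. Take $C=K^{-2}\,\bE\,4^n$.
\end{proof}

\section{The uniform limit for Wigner-type matrices}\label{sec:wigner}

\subsection{From fixed times to uniform convergence}

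Write $\langle f,\mu\rangle=\int f\,d\mu$. The weak topology on $\PR$ is induced
by the metric
\[
 D(\mu,\nu)=\sup\big\{|\langle f,\mu\rangle-\langle f,\nu\rangle|:\
 \|f\|_\infty\le1,\ \Lip(f)\le1\big\}
\]
(see \cite[Theorem 11.3.3]{Dudley}), and convergence in $C([0,T],\PR)$ is
uniform convergence for $D$. Let $\mu_A$ denote the empirical spectral measure
of a Hermitian matrix $A$, and $\|\cdot\|_F$ the Frobenius norm. For Hermitian
$N\times N$ matrices $A,B$ and Lipschitz $f$, the Cauchy--Schwarz and
Hoffman--Wielandt inequalities (Lemma \ref{lem:hw}) give
\begin{equation}\label{hw}
 |\langle f,\mu_A\rangle-\langle f,\mu_B\rangle|^2
 \le\frac{\Lip(f)^2}{N}\|A-B\|_F^2,
 \qquad\text{so}\qquad D(\mu_A,\mu_B)^2\le\frac1N\|A-B\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\xi_\alpha$ be i.i.d.\ continuous processes with values in a Euclidean
space, such that $\bE\sup_{t\in[0,T]}|\xi_\alpha(t)-\xi_\alpha(0)|^2<\infty$.
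Let $\Lambda_1\subset\Lambda_2\subset\cdots$ be nonrandom finite sets of
indices with $|\Lambda_N|\to\infty$. Suppose that the random probability
measures $\nu_N(t)$ satisfy, for some constant $C$ and all $N,s,t$,
\begin{equation}\label{avg}
 D\big(\nu_N(t),\nu_N(s)\big)^2\le\frac{C}{|\Lambda_N|}
 \sum_{\alpha\in\Lambda_N}|\xi_\alpha(t)-\xi_\alpha(s)|^2 .
\end{equation}
If, for each fixed $t$, $\nu_N(t)$ converges almost surely to a nonrandom
$\mu_t\in\PR$, then $t\mapsto\mu_t$ is continuous and
$\sup_{t\in[0,T]}D(\nu_N(t),\mu_t)\to0$ almost surely.
\end{lemma}

\begin{proof}
For $\delta>0$, put
\[
 \omega_\alpha(\delta)=\sup_{|t-s|\le\delta}|\xi_\alpha(t)-\xi_\alpha(s)|,
 \qquad \e(\delta)=\big(C\,\bE[\omega_\alpha(\delta)^2]\big)^{1/2}.
\]
By dominated convergence, $\e(\delta)\to0$ as $\delta\to0$. By \eqref{avg} and
the strong law of large numbers for the i.i.d.\ integrable variables
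$\omega_\alpha(\delta)^2$,
\begin{equation}\label{modulus}
 \limsup_{N\to\infty}\ \sup_{|t-s|\le\delta}D\big(\nu_N(t),\nu_N(s)\big)
 \le\e(\delta)\qquad\text{a.s.}
\end{equation}
Letting $N\to\infty$ for a fixed pair $s,t$ shows that
$D(\mu_t,\mu_s)\le\e(\delta)$ whenever $|t-s|\le\delta$. Hence $\mu$ is
continuous.

Choose a finite set $G\subset[0,T]$ such that every $t\in[0,T]$ is within
$\delta$ of a point of $G$. By the triangle inequality,
\[
 \sup_{t}D(\nu_N(t),\mu_t)\le
 \sup_{|t-s|\le\delta}D\big(\nu_N(t),\nu_N(s)\big)
 +\max_{s\in G}D(\nu_N(s),\mu_s)+\e(\delta).
\]
The upper limit of the right side is almost surely at most $2\e(\delta)$. Let
$\delta\to0$ along a sequence.
\end{proof}

\subsection{The semicircle limit}

For $d>0$, let $\mu_{sc}(d)$ be the probability measure with density
$(2\pi d^2)^{-1}\sqrt{4d^2-x^2}$ on $[-2d,2d]$. Let $\mu_{sc}(0)=\delta_0$.

\begin{theorem}\label{thm:main}
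Let $X$ be a real process satisfying \eqref{M}, for instance a solution of
\eqref{sde} with Lipschitz coefficients and $\bE|X_0|^2<\infty$. Put
$d_t^2=\operatorname{Var}(X_t)$. Then the empirical spectral measures
$\{L_N(t),t\in[0,T]\}$ of the matrices \eqref{wigner} converge almost surely in
$C([0,T],\PR)$ to $\{\mu_{sc}(d_t),t\in[0,T]\}$.
\end{theorem}

\begin{proof}
Let $\Lambda_N=\{(i,j):1\le i\le j\le N\}$, so that $|\Lambda_N|\le N^2$. By
\eqref{hw},
\begin{equation}\label{wigavg}
 D\big(L_N(t),L_N(s)\big)^2\le\frac1N\|Y^N(t)-Y^N(s)\|_F^2
 =\frac2{N^2}\sum_{(i,j)\in\Lambda_N}|X_{ij}(t)-X_{ij}(s)|^2 .
\end{equation}
Thus \eqref{avg} holds with $C=2$. For each fixed $t$, Wigner's theorem (Lemma
\ref{lem:wigner}) gives $L_N(t)\to\mu_{sc}(d_t)$ almost surely. Lemma
\ref{lem:key} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 3.2]{SYY}, and needs neither the
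fourth moment of $X_0$ nor the function $\varphi$. By Fernique's theorem it
also applies to every continuous Gaussian process, and so to fBm with any
$H\in(0,1)$.
\end{remark}

Relative compactness played no role above. However, \cite[Theorem 3.1]{SYY}
asserts it for bounded coefficients without any moment of $X_0$, and this too
follows from \eqref{modulus}.

\begin{corollary}
Let $X$ be a real solution of \eqref{sde} with Lipschitz coefficients, and
assume that the coefficients are bounded or that $\bE|X_0|^2<\infty$. Suppose
that $\sup_N\langle\varphi,L_N(0)\rangle<\infty$ almost surely for some
Lipschitz function $\varphi\ge0$ with $\varphi(x)\to\infty$ as $|x|\to\infty$.
Then $\{L_N\}_{N\ge1}$ is almost surely relatively compact in $C([0,T],\PR)$.
\end{corollary}

\begin{proof}
The proof of \eqref{modulus} did not use convergence at fixed times, so it
applies to $L_N$ by Theorem \ref{thm:sde} and \eqref{wigavg}. As each $L_N$ is
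continuous, the sequence is almost surely equicontinuous. By \eqref{hw} and
\eqref{wigavg},
\[
 \langle\varphi,L_N(t)\rangle\le\langle\varphi,L_N(0)\rangle
 +\Lip(\varphi)\Big(\frac2{|\Lambda_N|}\sum_{\alpha\in\Lambda_N}
 \omega_\alpha(T)^2\Big)^{1/2}.
\]
The right side is almost surely bounded in $N$, by the strong law. Hence the
family $\{L_N(t)\}_{N,t}$ is almost surely tight, and the theorems of Prokhorov
and Arzel\`a--Ascoli apply.
\end{proof}

\subsection{Hermitian matrices}

Let $Z$ be a complex process and $X$ a real one. Take mutually independent
copies $Z_{ij}$ of $Z$ and $X_{ij}$ of $X$. Let $Z^N(t)$ be the Hermitian
$N\times N$ matrix with entries $Z_{ij}(t)/\sqrt N$ above the diagonal and
$X_{ii}(t)/\sqrt N$ on it.

\begin{theorem}\label{thm:complex}
Suppose that $Z$ and $X$ satisfy \eqref{M}, and put
$d_Z(t)^2=\bE|Z_t-\bE Z_t|^2$. Then $\{\mu_{Z^N(t)},t\in[0,T]\}$ converges
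almost surely in $C([0,T],\PR)$ to $\{\mu_{sc}(d_Z(t)),t\in[0,T]\}$.
\end{theorem}

\begin{proof}
With $\xi_{ij}=(Z_{ij},X_{ij})$ and $\Lambda_N$ as before,
\[
 \frac1N\|Z^N(t)-Z^N(s)\|_F^2\le\frac2{N^2}\sum_{(i,j)\in\Lambda_N}
 |\xi_{ij}(t)-\xi_{ij}(s)|^2 .
\]
Apply \eqref{hw}, Lemma \ref{lem:wigner} and Lemma \ref{lem:key}.
\end{proof}

Theorem \ref{thm:sde} holds in every dimension, so it covers the case where the
real and imaginary parts of $Z$ solve a two-dimensional SDE. Hence Theorem
\ref{thm:complex} contains \cite[Theorem 3.3]{SYY}.

\section{The uniform limit for matrices with dependent entries}\label{sec:dep}

Let $X_\alpha$, $\alpha\in\bZ^2$, be i.i.d.\ copies of a real process $X$. Fix a
nonempty finite set $I\subset\bZ^2$ and real weights $a_r$ that vanish for
$r\notin I$. Let $R^N(t)$ be the symmetric matrix with
\[
 R^N_{ij}(t)=\frac1{\sqrt N}\sum_{r\in I}a_rX_{(i,j)+r}(t),
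 \qquad1\le i\le j\le N.
\]
Put $\gamma(k,l)=\sum_ra_ra_{r-(k,l)}$, and assume that
\begin{equation}\label{sym}
 \gamma(k,l)=\gamma(l,k)\qquad\text{for all }k,l\in\bZ .
\end{equation}

\begin{theorem}\label{thm:dep}
Assume \eqref{M} and \eqref{sym}. Let $\mu_t$ be the image under
$x\mapsto d_tx$ of the measure $\nu_\gamma$ of Lemma \ref{lem:bmp}. Then
$\{\mu_{R^N(t)},t\in[0,T]\}$ converges almost surely in $C([0,T],\PR)$ to
$\{\mu_t,t\in[0,T]\}$.
\end{theorem}

\begin{proof}
Let $\Lambda_N=\{1,\dots,N\}^2+I$, so that $N^2\le|\Lambda_N|\le|I|N^2$. The
triangle inequality in $\ell^2$ gives
\[
 \frac1N\|R^N(t)-R^N(s)\|_F^2\le\frac{2}{N^2}\Big(\sum_{r\in I}|a_r|\Big)^2
 \sum_{\alpha\in\Lambda_N}|X_\alpha(t)-X_\alpha(s)|^2,
\]
so \eqref{avg} holds by \eqref{hw}. Fix $t$. The matrix $\bE R^N(t)$ has rank at
most one. By interlacing, subtracting it changes the spectral distribution
function by at most $1/N$. The centred matrix vanishes if $d_t=0$, and is
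otherwise $d_t$ times a matrix as in Lemma \ref{lem:bmp}. Thus
$\mu_{R^N(t)}\to\mu_t$ almost surely, and Lemma \ref{lem:key} applies.
\end{proof}

\begin{remark}\label{rem:sym}
Theorem 4.1 of \cite{SYY} is stated without \eqref{sym}, so our statement is
narrower in this respect. Its proof, however, rests on \cite[Theorem 3]{BMP},
where \eqref{sym} is a hypothesis. We use \eqref{sym} only at fixed times. For
arbitrary weights, the proof above turns almost sure convergence to a nonrandom
limit at each time into almost sure uniform convergence.
\end{remark}

\section{The uniform limit for Wishart-type matrices}\label{sec:wishart}

Let $X_{ij}$ be i.i.d.\ copies of a real or complex process $X$, and put
$\xi_{ij}(t)=X_{ij}(t)-\bE X_t$ and $d_t^2=\bE|X_t-\bE X_t|^2$. For positive
integers $p=p(N)$, define
\[
 \widehat U^N(t)=\big(\xi_{ij}(t)\big)_{i\le p,\,j\le N},\qquad
 U^N(t)=\frac1N\widehat U^N(t)\widehat U^N(t)^* .
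\]

\begin{theorem}\label{thm:wishart}
Assume \eqref{M} and $p/N\to c\in(0,\infty)$. Then $\{\mu_{U^N(t)},t\in[0,T]\}$
converges almost surely in $C([0,T],\PR)$ to
$\{\mu_{MP}(c,d_t),t\in[0,T]\}$, where $\mu_{MP}$ is the Marchenko--Pastur law
\eqref{mp}.
\end{theorem}

\begin{proof}
By dominated convergence, the processes $\xi_{ij}$ also satisfy \eqref{M}. Let
$\nu_N(t)$ be the empirical measure of the square roots of the $p$ eigenvalues
of $U^N(t)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:hw}(ii),
\[
 D\big(\nu_N(t),\nu_N(s)\big)^2\le\frac1{pN}\sum_{i\le p,\,j\le N}
 |\xi_{ij}(t)-\xi_{ij}(s)|^2 .
\]
Choose an integer $\kappa$ with $\kappa^{-1}\le p/N\le\kappa$ for all $N$. Then
\eqref{avg} holds with $\Lambda_N=\{1,\dots,\kappa N\}\times\{1,\dots,N\}$ and
$C=\kappa^2$. For fixed $t$, Lemma \ref{lem:mp} shows that $\nu_N(t)$ converges
almost surely to the image of $\mu_{MP}(c,d_t)$ under $x\mapsto\sqrt{|x|}$. By
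Lemma \ref{lem:key}, the convergence holds almost surely in $C([0,T],\PR)$.
Taking images under $x\mapsto x^2$ is a continuous map on $\PR$, and hence on
$C([0,T],\PR)$. It sends $\nu_N(t)$ to $\mu_{U^N(t)}$, which proves the theorem.
\end{proof}

\begin{remark}
The obstacle to almost sure convergence noted in \cite[Remark 5.1]{SYY} is the
dependence among the entries of $U^N(t)$. Singular values avoid it, because
their increments are controlled by the independent entries of
$\widehat U^N(t)$.
\end{remark}

\appendix
\section{Classical results on matrices}\label{sec:app}

Eigenvalues are listed in increasing order, with multiplicity.

\begin{lemma}[Hoffman--Wielandt]\label{lem:hw}\leavevmode
\begin{enumerate}
\item[(i)] For Hermitian matrices $A,B$ of the same size,
$\sum_i|\lambda_i(A)-\lambda_i(B)|^2\le\|A-B\|_F^2$.
\item[(ii)] For $p\times N$ matrices $A,B$,
$\sum_{i\le p}|\lambda_i(AA^*)^{1/2}-\lambda_i(BB^*)^{1/2}|^2\le\|A-B\|_F^2$.
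\end{enumerate}
\end{lemma}

For (i), see \cite[Lemma 2.1.19]{AGZ}. Part (ii) is (i) applied to
$\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$, whose nonzero
eigenvalues are the nonzero singular values of $A$ and $B$ taken with both
signs.

\begin{lemma}[Wigner's theorem]\label{lem:wigner}
Let $(x_{ij})_{1\le i\le j}$ be independent. Suppose that the $x_{ij}$ with
$i<j$ are identically distributed real or complex variables with arbitrary mean
and variance $d^2<\infty$, and that the $x_{ii}$ are identically distributed
and real. Then the empirical spectral measure of the Hermitian matrix with
entries $x_{ij}/\sqrt N$, $i\le j\le N$, converges almost surely to
$\mu_{sc}(d)$.
\end{lemma}

For $d>0$ this is \cite[Theorem 2.5]{BS}. If $d=0$, add independent uniform
signs $\pm\e$ to the $x_{ij}$. The variance becomes $\e^2$, and by \eqref{hw}
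the spectral measure moves by at most $\e$ in the metric $D$. Since
$D(\mu_{sc}(\e),\delta_0)\le\e$, the claim follows on letting $\e\to0$.

For $c,d>0$ and $\lambda_\pm=d^2(1\pm\sqrt c)^2$, put
\begin{equation}\label{mp}
 \mu_{MP}(c,d)(dx)=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi cd^2x}
 1_{[\lambda_-,\lambda_+]}(x)\,dx+\Big(1-\frac1c\Big)_+\delta_0(dx),
\end{equation}
and let $\mu_{MP}(c,0)=\delta_0$. The next lemma is trivial for $d=0$, and is
\cite[Theorems 3.6 and 3.7]{BS} otherwise.

\begin{lemma}[Marchenko--Pastur theorem]\label{lem:mp}
Let $(x_{ij})_{i,j\ge1}$ be i.i.d.\ centred real or complex variables with
variance $d^2<\infty$, and let $M_N=(x_{ij})_{i\le p,\,j\le N}$ with
$p/N\to c\in(0,\infty)$. Then the empirical spectral measure of $M_NM_N^*/N$
converges almost surely to $\mu_{MP}(c,d)$.
\end{lemma}

The last lemma is used only in Section \ref{sec:dep}. It is a special case of
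\cite[Theorem 3]{BMP}, where the limit is described through its Stieltjes
transform.

\begin{lemma}[Banna--Merlev\`ede--Peligrad]\label{lem:bmp}
Let $(x_\alpha)_{\alpha\in\bZ^2}$ be i.i.d.\ centred real variables with unit
variance, and let $(a_r)$ be finitely supported real weights satisfying
\eqref{sym}. Then the empirical spectral measure of the symmetric matrix with
entries $N^{-1/2}\sum_ra_rx_{(i,j)+r}$, $1\le i\le j\le N$, converges almost
surely to a nonrandom probability measure $\nu_\gamma$ that depends only on
$\gamma$.
\end{lemma}

\end{document}
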